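# A Short Proof of the Mistake Bound for Two-dimensional Weighted Majority Prediction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider on-line learning of a binary relation whose $n$ rows fall into $k$ types and whose $m$ columns fall into $l$ types. Abe, Li and Nakamura [ALN95] proposed the weighted majority algorithm WMP2 for this problem and bounded its worst case number of mistakes. We give a short, self-contained proof of their bound, with the same constants and hypotheses. The original proof derives $kl$ inequalities, one for each pair of a row type and a column type, and merges them by an analysis of the function $x\sqrt{\log(c/x^2)}$. We instead estimate a single average of the logarithms of the final weights, once from above and once from below. The only inequalities needed are the concavity of the logarithm and Cauchy–Schwarz. The same argument also gives somewhat sharper bounds.

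## 1 Introduction

Much of the knowledge used to resolve ambiguity in natural language can be stored in a table of zeros and ones, recording for instance which pairs of nouns form a compound. Similar words behave alike, so such a table has few essentially different rows and columns. A learner who fills it in one entry at a time should therefore be able to predict most entries before seeing them.

Goldman, Rivest and Schapire [GRS93] studied this problem in Littlestone's mistake bound model [Lit88], for $n\times m$ matrices with $k$ row types. Goldman and Warmuth [GW93] gave an algorithm that keeps a weight for each pair of rows, with mistake bound $km+n\sqrt{3m\log k}$. (Logarithms are to base 2 throughout.) Abe, Li and Nakamura [ALN95] assumed in addition that there are $l$ column types, a model also studied in [NA95]. Their algorithm WMP2 keeps weights for pairs of columns as well, and their main theorem is a mistake bound for it.

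The proof in [ALN95], the only one we know of, starts from estimates adapted from [GW93], whose proofs it omits. It applies Jensen's inequality separately to each of the $kl$ pairs of a row type and a column type. This leaves $kl$ different logarithms under $kl$ square roots, and most of the written proof is spent on merging them. To do so it uses the concavity of $x\sqrt{\log(c/x^2)}$, an estimate for an auxiliary sum of square roots, and the monotonicity of the same function on a suitable range.

In this paper we show that this stage can be removed. We put one probability distribution on all pairs of rows or columns of the same type, giving each pair a mass inversely proportional to the size of its type. The sizes then cancel from the sum of the squared masses. As a result only one logarithm ever appears, and it is already the one in the theorem.

The two facts we use about the algorithm come from [GW93] and [ALN95]: the total weight never grows, and repeated mistakes within a type double the weights inside it. We prove both. We express the second as a count of pairs, in the manner of Kővári, Sós and Turán [KST54]. The inequality in Lemma 4.1 is a form of the standard comparison of Shannon entropy with collision entropy [Ren61]. What we add is the choice of distribution, and the observation that it makes these ingredients sufficient.

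## 2 The Learning Model

Let $X$ and $Y$ be disjoint sets with $|X|=n$ and $|Y|=m$. We view a relation $R:X\times Y\to\{0,1\}$ as a matrix, and call a row or a column a *line*. Each row *crosses* each column in one entry.

We call $R$ a *$(k,l)$-relation* if its rows can be partitioned into at most $k$ nonempty classes, and its columns into at most $l$, so that lines in the same class are identical. The classes are called *types*. They are not known to the learner.

In each trial an adversary names an entry that it has not named before. The learner predicts the value of the entry and is then told the true value. We write $\mu$ for the number of wrong predictions in the whole session.

## 3 The Two-dimensional Weighted Majority Algorithm

WMP2 keeps one weight $w(a,b)=w(b,a)$ for each pair of distinct rows and each pair of distinct columns. For convenience we also put $w(a,a)=1$ for each line $a$. These diagonal weights are never used or changed.

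**Algorithm** *WMP2* [ALN95]

Start with all weights equal to 1. When the entry $(i,j)$ is named:

1. Each previously seen entry $(i',j)$ votes for its own value with weight $w(i,i')$. Each previously seen entry $(i,j')$ votes for its own value with weight $w(j,j')$.
2. Predict 1 if the value 1 receives more weight than the value 0. Otherwise predict 0.
3. If the prediction is wrong, double the weights of the voters that were right, and set the weights of the other voters to 0.

In general the two update factors are $2-\gamma$ and $\gamma$, for a parameter $\gamma\in[0,1)$. We have stated the case $\gamma=0$. This is the setting given in [ALN95, footnote 3] for exact $(k,l)$-relations, and the one for which the proof there is carried out. Section 4.2 treats the other values of $\gamma$.

## 4 Analysis of the Number of Mistakes

### 4.1 Proof of the Mistake Bound

**Theorem 4.1** ([ALN95, Theorem 5.1]) *Let $k,l\ge2$. For every $(k,l)$-relation and every order of the trials, the number of mistakes of WMP2 satisfies*

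$$\mu\le\frac{1}{k+l}\left(kl(m+n)+(ln+km)\sqrt{2(m+n)\log\frac{kl(m+n)}{ln+km}}\right).$$

(Proof) Put $N=m+n$ and $s=n/k+m/l$. After multiplication by $(k+l)/kl$, the claim reads

$$\Big(\frac1k+\frac1l\Big)\mu-N\;\le\; s\sqrt{2N\log(N/s)}. \tag{1}$$

Let $T$ range over all types, of rows and of columns. Put $\alpha_T=1/k$ for a row type and $\alpha_T=1/l$ for a column type. Then

$$\sum_T\alpha_T|T|=s,\qquad \sum_T\alpha_T^2\le\frac1k+\frac1l\le1 .$$

A voter whose weight joins two lines of the same type is always right, so such a weight is never set to 0. From now on $w$ denotes the weights at the end of the session. For $a,b\in T$, then, $\log w(a,b)$ is the number of times that $w(a,b)$ was doubled.

Give each ordered pair $a,b\in T$, including those with $a=b$, the mass $\pi(a,b)=\alpha_T/(s|T|)$. These masses add up to 1 over all types. The quantity we estimate is the average

$$\Phi=\sum_T\sum_{a,b\in T}\pi(a,b)\log w(a,b).$$

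We need two lemmas.

**Lemma 4.1** $\ \Phi\le2\log(N/s)$.

(Proof) At a mistake, the right voters have at most as much weight as the wrong ones. Doubling the former and erasing the latter therefore does not increase the total weight. Summed over ordered pairs, that total starts at $n^2+m^2$, so $\sum w\le N^2$. Also $\sum\pi^2=\sum_T\alpha_T^2/s^2\le1/s^2$. The concavity of the logarithm and Cauchy–Schwarz now give

$$\Phi=2\sum\pi\log\sqrt w\;\le\;2\log\sum\pi\sqrt w\;\le\;\log\Big(\sum\pi^2\cdot\sum w\Big)\;\le\;\log\frac{N^2}{s^2}.\qquad\square$$

For a line $z$ that crosses the lines of $T$, let $d_{Tz}$ be the number of mistakes made on these $|T|$ crossings. Sums over $z$ run over all such lines: the $m$ columns if $T$ is a row type, and the $n$ rows otherwise.

**Lemma 4.2** *For every type $T$,*

$$\sum_z d_{Tz}(d_{Tz}-1)\le\sum_{a,b\in T}\log w(a,b).$$

(Proof) The left side counts the triples $(a,b,z)$ such that $a,b\in T$ are distinct and mistakes were made on both crossings of $z$ with $a$ and $b$. At the later of these two mistakes the earlier entry is a right voter, so $w(a,b)$ is doubled. For fixed $a$ and $b$, different lines $z$ give different trials. Hence there are at most $\log w(a,b)$ such lines. □

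Every mistake is counted in $d_{Tz}$ once for a row type and once for a column type, so $\sum_{T,z}\alpha_Td_{Tz}=(1/k+1/l)\mu$. We also have $\sum_{T,z}\alpha_T\le m+n=N$ and $\sum_{T,z}\alpha_T|T|\le Ns$. Every integer $d\ge0$ satisfies $d-1\le\sqrt{d(d-1)}$. Using this, then Cauchy–Schwarz, and then Lemma 4.2, we obtain

$$
\begin{aligned}
\Big(\frac1k+\frac1l\Big)\mu-N
&\le\sum_{T,z}\alpha_T\sqrt{d_{Tz}(d_{Tz}-1)}\\
&\le\sqrt{\sum_{T,z}\alpha_T|T|}\;\sqrt{\sum_{T,z}\frac{\alpha_T}{|T|}\,d_{Tz}(d_{Tz}-1)}
\;\le\;\sqrt{Ns}\,\sqrt{s\Phi}.
\end{aligned}\tag{2}
$$

By Lemma 4.1, this is (1). □

### 4.2 Variations

The proof above is complete. The following remarks record what else it gives.

*A sharper bound.* Put $\theta=1/k+1/l$. We rounded up three estimates: $\sum w\le n^2+m^2$, $\sum\pi^2\le\theta/s^2$ and $\sum_{T,z}\alpha_T|T|=\theta mn$. Keeping them gives, for all $k,l\ge1$,

$$\theta\mu\le N+\sqrt{\theta mn\,s\,\log\frac{\theta(n^2+m^2)}{s^2}} .$$

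*One-dimensional bounds.* Let $T$ range over row types only, with $\alpha_T=1$ and hence $s=n$. Then $\sum\pi^2\le k/n^2$, and (2) becomes $\mu-km\le\sqrt{mn}\sqrt{n\Phi}$. Thus WMP2 also satisfies

$$\mu\le km+n\sqrt{m\log\big(k(1+m^2/n^2)\big)},$$

and likewise with rows and columns exchanged. The algorithm of [GW93] is WMP2 with only the voters $(i',j)$ and only the row weights. Its total weight is at most $n^2$, so the same argument bounds its mistakes by $km+n\sqrt{m\log k}$. This removes the factor 3 from the bound quoted in the Introduction.

*Other update factors.* For $0<\gamma<1$ the total weight still cannot increase, and each doubling becomes a multiplication by $2-\gamma$. The only change is that the right side of Lemma 4.2 is divided by $\log(2-\gamma)$. All the bounds above therefore hold with the expression under the square root divided by $\log(2-\gamma)$.

Some dependence on $\gamma$ is unavoidable. Let $n=m=900$, let $R$ be 0 on a $300\times300$ block and 1 elsewhere, and present the block last. Each entry of the block has 1200 voters for 1 and at most 598 for 0. Each weight is updated at most 900 times, so it lies between $\gamma^{900}$ and $(2-\gamma)^{900}$. For $\gamma$ close enough to 1, all 90,000 entries of the block are therefore predicted wrongly. The expression in Theorem 4.1, with $k=l=2$, equals 55,800.

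## 5 Concluding Remarks

We have derived the mistake bound of [ALN95] from two estimates of one average. The proof also explains the form of the bound. The argument of the logarithm is controlled by the total weight times the collision probability $\sum\pi^2$. The hypothesis $k,l\ge2$ is used only to ensure that $1/k+1/l\le1$.

Our argument concerns WMP2, and we make no claim that its bound is the best possible for $(k,l)$-relations. A different approach, based on matrix exponentiated gradient updates, achieves $O((m+n)\min(k,l)\log(m+n))$ mistakes when suitably tuned [HPP16, HPT19], at the price of spectral computations in place of a weighted vote. It would be interesting to know whether a similar average can be used to analyze the algorithm WMP1 of [ALN95], in which every past entry votes.
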